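\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{A Square-Root Law for Periodic Double Auctions\\ with an Unknown Supply Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a periodic double auction (PDA) in which net buyers procure $n$ indivisible lots from a standing supply curve and pay a high balancing price for any shortfall. Their requirements are bounded and commonly known. The curve depends smoothly on one random parameter, which they learn only after the first round. The price gives weight $k>0$ to the last cleared bid and the remaining weight to the last cleared ask; PowerTAC uses $k=1/2$. With one round, buyers in a large market overpay by a constant per lot in every equilibrium. With two or more rounds the overpayment disappears, and every Markov perfect equilibrium leaves $\Theta(\sqrt n)$ lots, in expectation, for the later rounds. When each buyer needs one lot, we prove that such equilibria exist and that all of them have the same explicit limit. The deferred volume obeys a square-root law that is independent of the horizon and depends on the prior only through its lowest point. The first price differs from the competitive price by a centered exponential variable of order $n^{-1/2}$, which the buyers' own randomization produces. In particular, no Markov perfect equilibrium of a large market of this kind is pure.
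\end{abstract}

\section{Introduction}

An auction is most useful when the traders do not know in advance what the price should be. Wholesale electricity is a standard example, since brokers bid before they see the generators' offers. In a periodic double auction (PDA), energy for one delivery slot is traded in a finite sequence of uniform-price auctions. A broker whose bid fails can inspect the uncleared asks and try again.

Manvi, Chandlekar and Subramanian \cite{MCS} model the PDA as a Markov game of complete information among prosumers who are net buyers. They propose one deterministic policy as a Markov perfect Nash equilibrium (MPNE) for a whole class of clearing rules. In that policy, one prosumer bids at a particular ask and thereby fixes the price, while the others bid the maximum. The price setter must know the supply curve to do this. For the case of an unknown curve, they give a heuristic that samples bids around an estimate, and they leave the equilibrium analysis open.

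The missing information matters because of the price rule. The PowerTAC market \cite{Ketter} averages the last cleared ask and the last cleared bid. The price is therefore low only if somebody has bid just above an ask that nobody could see. Such a bid benefits all buyers, while its owner alone risks not being served. We ask how many of these bids are placed, where they are placed, and what price results.

We answer these questions for a curve with one unknown parameter, which is revealed after the first round. The prosumers buy commonly known net requirements of at most $d$ indivisible lots each, $n$ lots in total, and the balancing price is high. Like the heuristic of \cite{MCS}, they place only buy bids. Write $\theta$ for the competitive price, $\theta_0$ for its lowest possible value, $s(\theta)/n$ for the slope of the curve per lot at that price, and $k>0$ for the weight of the bid in the price. Our contributions are the following.
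\begin{enumerate}
\item With one round, the average expected cost per lot in a large market exceeds $\E\theta$ by a constant in every equilibrium. With two or more rounds, it is at most $\E\theta$ (Theorem~\ref{thm:order}).
\item With two or more rounds, the number $R$ of lots left after the first round has expectation $\Theta(\sqrt n)$ in every MPNE (Theorem~\ref{thm:order}).
\item For single-lot requirements, MPNE exist (Theorem~\ref{thm:exist}). With two or more rounds, all of them, symmetric or not, have the same limit (Theorem~\ref{thm:main}). If $\lambda$ is the first price, then
\[
R\approx\sqrt{2kn\int_{\theta_0}^{\theta}\frac{dt}{s(t)}},\qquad
\lambda-\theta\approx\frac{s(\theta)R}{n}\,(\Xi-1),
\]
where $\Xi$ is a standard exponential variable independent of $\theta$.
\item In that case, every MPNE of a large market randomizes (Corollary~\ref{cor:pure}). We give the limiting distribution of the bids.
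\end{enumerate}

\section{Related Work}

The Markov game for PDAs was introduced by Manvi and Subramanian \cite{MS} and extended to prosumers in \cite{MCS}. Both analyses assume complete information. We take the model from these papers and use none of their results. Ghosh et al.\ \cite{Ghosh} and Chandlekar et al.\ \cite{Chandlekar} study average pricing under incomplete information, for a single auction with few traders and scaling strategies.

For the classical $k$-double auction, Rustichini, Satterthwaite and Williams \cite{RSW} show that strategic misreporting is of order $1/n$. Their price lies in the market-clearing interval, so the rejected orders also constrain it. The rule studied here ignores rejected orders, and this is the source of the different behavior.

The closest equilibrium analysis of sequential procurement is that of You, Gayme and Mallada \cite{YGM}. Their loads choose quantities in two stages against known affine supply. The equilibrium is pure, and the deferred volume stays bounded when the individual loads are bounded. Capponi et al.\ \cite{Capponi} study supply function equilibria of two-settlement markets with virtual traders. Eschenbaum and Greber \cite{EG} prove the existence of approximate equilibria for privately informed prosumers on a platform whose prices depend on aggregate quantities.

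Derksen, Kleijn and de Vilder \cite{DKV} derive clearing price distributions from exogenous random orders, whereas our orders are determined by equilibrium. The idea that mixed strategies generate price dispersion goes back at least to Varian \cite{Varian}. The idea that a market must remain imperfect enough to reward price discovery is due to Grossman and Stiglitz \cite{GS}. Our existence proof follows the standard approach to discontinuous games \cite{DM,Reny}. We know of no earlier version of Theorems~\ref{thm:order} and~\ref{thm:main}.

\section{Market Clearing Mechanism}

Prosumer $i$ has a net requirement of $d_i\in\{1,\dots,d\}$ lots, and $n=\sum_i d_i$. The wholesale supply consists of one-lot asks
\[
a_j=A(\theta,j/n),\qquad j=1,\dots,n.
\]
Any further asks are never reached. We use the notation $a_j$ for all real $j\in[0,n]$. The function $A$ is positive and $C^1$ on $[\theta_0,\theta_1]\times[0,1]$, both of its partial derivatives are positive, and $A(\theta,1)=\theta$. Thus $\theta$ is the competitive price. Put $s(\theta)=\partial_xA(\theta,1)$. The parameter $\theta$ has distribution function $F$, with a continuous positive density $f$ on $[\theta_0,\theta_1]$.

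In each of $H$ rounds, a prosumer names a price in $[0,p_{\max}]$ for each lot that she still needs. She may name different prices for different lots, and a price of $0$ amounts to abstaining. Each lot missing after round $H$ costs the balancing price $\Upsilon$. We assume that $p_{\max}>\theta_1$ and $\Upsilon>d\,p_{\max}$. A similar condition on $\Upsilon$ is used in \cite{MCS}.

\begin{definition}
The bids are ranked by price. Ties are broken by a fresh uniformly random order of the prosumers, and then by a fixed order of each prosumer's lots. The $l$-th highest bid clears if it is at least the $l$-th cheapest remaining ask. Cleared asks leave the market. All cleared bids pay
\[
(1-k)\cdot(\text{last cleared ask})+k\cdot(\text{last cleared bid}),
\]
where $k\in(0,1]$ is fixed. Average pricing is the case $k=1/2$.
\end{definition}

The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on $A,f,k,d,p_{\max}$ and $\Upsilon$.

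The following notation refers to the first round. Let $R$ be the number of uncleared bids, $\alpha=a_{n-R}$ the last cleared ask, $\beta$ the last cleared bid, and $\lambda=(1-k)\alpha+k\beta$. If $R=n$, put $\beta=\alpha$. If $R\ge1$, let $\alpha^+=a_{n-R+1}$ be the first uncleared ask. Every uncleared bid is below $\alpha^+$, and every cleared bid is at least $\beta\ge\alpha$. Moreover,
\begin{equation}\label{eq:slope}
cR/n\le\theta-\alpha\le CR/n,\qquad \alpha^+-\alpha\le C/n.
\end{equation}

Extend $A$ continuously to all real values of its first argument, with slope one in that argument. Define $\tau_j(y)$ by $A(\tau_j(y),1-j/n)=y$. A bid $y$ with $j$ bids ranked below it clears exactly when $\theta\le\tau_j(y)$. We have $\tau_0(y)=y$ and
\[
c/n\le\tau_{j+1}(y)-\tau_j(y)\le C/n.
\]
Let $b_1\le\dots\le b_n$ be the sorted bids, and put $t_j=\tau_{j-1}(b_j)$. Then
\begin{equation}\label{eq:thr}
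R=R(\theta)=\#\{j:t_j<\theta\},\qquad t_{j+1}-t_j\ge c/n.
\end{equation}

\begin{lemma}\label{lem:clear}
Fix $\theta$, the tie order, and the first-round bids of everyone except $i$. Let $q$ be the number of bids of $i$ that clear.
\begin{enumerate}
\item The set of other bids that clear depends on the bids of $i$ only through $q$.
\item If $i$ raises some bids, then neither $q$ nor $\alpha$ falls. If $q$ is unchanged, the price changes only if she owned every cleared bid of price $\beta$. If $q$ rises, then some raised bid that was uncleared now clears.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $x$ other bids clear. If $l\le x$, the $l$-th highest other bid is at least $a_{x+q}\ge a_{l+q}$. If $l>x$, it is below $a_{x+q+1}\le a_{l+q}$. So it clears exactly when it is at least $a_{l+q}$, which proves statement 1.

After a raise, the $l$-th highest bid of $i$ loses neither price nor rank, and the $l$-th highest bid overall loses no price. Hence $q$ and $\alpha$ do not fall. If $q$ is unchanged, then so are $\alpha$ and the other cleared bids, which gives the claim about the price. Finally, a bid that is not raised gains no rank, so it cannot become cleared.
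\end{proof}

The next lemma says that a small gap between $\alpha$ and $\beta$ requires many uncleared bids.

\begin{lemma}\label{lem:markup}
There is $c>0$ such that, if the first-round bids are independent of $\theta$ and $\E R\le cn$, then
\[
\E\big[(1-R/n)(\beta-\alpha)\big]\ge \frac{c}{1+\E R}.
\]
\end{lemma}
\begin{proof}
Let $\bar\theta=(\theta_0+\theta_1)/2$ and $\bar R=R(\bar\theta)$. As $R(\cdot)$ is nondecreasing, $\E\bar R\le C\,\E R$. So $\bar R\le2C\,\E R\le n/2$ with probability at least $1/2$. Fix bids for which this holds. For $\theta\le\bar\theta$,
\[
\beta-\alpha=A(t_{R+1},1-R/n)-A(\theta,1-R/n)\ge c(t_{R+1}-\theta).
\]
The thresholds cut $[\theta_0,\bar\theta]$ into at most $\bar R+1$ intervals. The integral of $t_{R+1}-\theta$ over $[\theta_0,\bar\theta]$ is at least half the sum of their squared lengths. By the Cauchy--Schwarz inequality, this is at least $c/(\bar R+1)$.
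\end{proof}

A lot that is not cleared in the first round costs at least $\alpha$ later. By \eqref{eq:slope}, the total cost of all prosumers is therefore at least
\begin{equation}\label{eq:total}
n\theta-CR+k(n-R)(\beta-\alpha).
\end{equation}

\section{The Markov Game Structure}

The prosumers know $A$, $f$ and all the requirements. They place their first bids without knowing $\theta$. From the second round on, they observe the remaining asks and the outstanding requirements, as in \cite{MCS}. In particular, they then know $\theta$. Each prosumer minimizes her expected total payment. Policies are measurable and may randomize, independently across prosumers.

\begin{definition}
An MPNE is a Nash equilibrium with two further properties. From the second round on, each policy depends only on the round, on $\theta$ and on the outstanding requirements. Also, the policies form a Nash equilibrium starting from every such state.
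\end{definition}

A bid of $\theta$ always clears, at a price of at most $\theta$. Thus, when $H\ge2$, a prosumer can buy every lot left after the first round for at most $\theta$, whatever the others do.

\begin{theorem}\label{thm:exist}
If $d=1$ and $H\ge2$, or if $H=2$, then an MPNE exists. It can be chosen symmetric when the requirements are equal.
\end{theorem}
\begin{proof}
From the second round on, let everybody bid $\theta$ for every outstanding lot. If all lots of a deviator clear, then all bids clear and the price is at least $\theta$. Otherwise, either she pays $\Upsilon>d\theta$, or $d=1$ and she faces the single ask $\theta$ in the later rounds. So these policies are an equilibrium from every state.

It remains to solve the first round, where the costs are $\Phi_i=\E[q_i\lambda+(d_i-q_i)\theta]$ and $q_i$ counts the cleared bids of $i$. At any given bid profile, for almost every $\theta$ no bid equals an ask. For such $\theta$, both $R$ and $\lambda$ are continuous at that profile. This has three consequences.
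\begin{itemize}
\item The sum $\sum_i\Phi_i=\E[(n-R)\lambda+R\theta]$ is continuous.
\item The cost $\Phi_i$ is continuous wherever no bid of $i$ in $[0,\theta_1]$ ties with a bid of another prosumer.
\item If $i$ raises her bids in $[0,\theta_1]$ by $\epsilon\downarrow0$, her limiting cost is no larger than before. Indeed, $q_i$ rises only if an uncleared bid was tied at $\beta$, and then $\lambda\le\beta<\theta$.
\end{itemize}
Take mixed equilibria $G^l$ on finite price grids whose mesh tends to zero, symmetric if the game is. Pass to a weak limit $G$. By the second fact, $\limsup_l\Phi_i(G^l)\le\Phi_i(b,G_{-i})$ for every bid vector $b$ that almost surely has no such tie. The raised vectors in the third fact have this property for all but countably many $\epsilon$. Hence
\[
\limsup_l\Phi_i(G^l)\le\inf_b\Phi_i(b,G_{-i})\le\Phi_i(G).
\]
Summing over $i$ and using the first fact forces equality for each $i$. So $G$ is an equilibrium.
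\end{proof}

\section{Equilibria of the Markov Game}

We first show that a deferred lot costs almost exactly $\theta$. We then find the order of $R$ for general requirements, and finally its exact law for single lots. All lemmas in this section concern an arbitrary MPNE with $H\ge2$ and $n$ sufficiently large.

\subsection{Play after the first round}

\begin{lemma}\label{lem:cont}
Suppose that $R\ge1$ lots are outstanding after the first round, of which $r$ belong to $i$. Her expected remaining cost lies in $[r\theta-CR^{5/6}/n,\;r\theta]$.
\end{lemma}
\begin{proof}
The upper bound was noted above. Condition on the state. Let $R'$ be the number of lots left after round two, and put $\mu=\E R'$. Every outstanding lot costs at least $a_{n-R'}\ge\theta-CR'/n$. It suffices to show that $\mu\le CR^{5/6}$.

Suppose first that $H=2$ and $R\le c_0n$, for a small constant $c_0$. The total remaining cost is at least
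\[
R\theta-CRR'/n+(\Upsilon-\theta_1)R'\ge R\theta+cR'.
\]
Its expectation is at most $R\theta$, so $\mu=0$.

Now suppose that $H\ge3$ or $R>c_0n$. The variable $R'$ is a function of at most $R$ independent bid vectors, and changing one of them changes $R'$ by at most $d$. The bounded differences inequality \cite{McD} gives
\[
\Prob(|R'-\mu|>R^{2/3})\le2\exp(-2R^{1/3}/d^2)\le C/R.
\]
Put $y=a_j$, where $j=\min\{n,\,n-\mu+R^{2/3}+d+1\}$. Let one prosumer deviate by bidding $y$ for all her lots in round two, and $\theta$ afterwards. At least $R'-d$ lots then remain after round two. If $R'\ge\mu-R^{2/3}$, every uncleared bid is therefore below $y$, and all her bids clear. Otherwise she pays at most $\theta$ per lot when $H\ge3$, and at most $\Upsilon$ when $R>c_0n$. Both amounts are at most $y+CR/n$. So her equilibrium cost per lot is at most $y+C/n$.

On the other hand, the lots cleared in round two cost at least $a_{n-R'}$ each. The others cost at least $a_{n-R'+1},\dots,a_n$ in some order. Hence
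\[
R\,\E a_{n-R'}+c\mu^2/n\le R(y+C/n).
\]
Since $y-\E a_{n-R'}\le CR^{2/3}/n$, we obtain $\mu^2\le CR^{5/3}$.
\end{proof}

\begin{lemma}\label{lem:raise}
Fix $\theta$, the tie order and all first-round bids. Let $i$ raise some of her bids and then return to her equilibrium policy.
\begin{enumerate}
\item[(a)] If she clears no additional lot, her cost rises by at most $d$ times the rise in $\beta$. It can rise only if she owned every cleared bid of price $\beta$.
\item[(b)] Suppose that she clears an additional lot, and that none of her uncleared bids was raised to a price above $y$. Then her expected cost falls by at least
\[
cR/n-d(y-\alpha)-CR^{5/6}/n.
\]
\end{enumerate}
Here $R$ and $\alpha$ refer to the original bids.
\end{lemma}
\begin{proof}
In case (a) the next state is unchanged, by Lemma~\ref{lem:clear}. By the Markov property, so is her remaining cost.

In case (b), let her cleared quantity rise from $q$ to $q'$. By Lemma~\ref{lem:clear}, the new price lies in $[\alpha,y]$. By Lemma~\ref{lem:cont}, her old cost is at least $q\alpha+(d_i-q)\theta-CR^{5/6}/n$, and her new cost is at most $q'y+(d_i-q')\theta$. She therefore saves at least $(q'-q)(\theta-\alpha)-q'(y-\alpha)-CR^{5/6}/n$. Now use \eqref{eq:slope}.
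\end{proof}

\subsection{Multiple lots: the order of the deferred volume}

In the next two proofs we offer the same unilateral deviation to each prosumer and add up their expected savings. In equilibrium the sum is at most zero. In each realization, at most one prosumer can be hurt in case (a).

\begin{lemma}\label{lem:bottom}
With probability at least $1-\exp(-cn^{2/5})$, we have $R(\theta_0)\le2n^{2/5}$.
\end{lemma}
\begin{proof}
Write $R_0=R(\theta_0)$. Let $Y_j$ count the bids below $A(\theta_0,1-(j-1)/n)$, with $Y_0=n$ and $Y_{n+1}=0$. Then $Y_j$ is nonincreasing in $j$, and $R_0\ge j$ exactly when $Y_j\ge j$. Let $\rho$ be the largest $j$ with $\E Y_j\ge j$. Then
\[
\min(\rho,Y_\rho)\le R_0\le\max(\rho,Y_{\rho+1}).
\]
Each $Y_j$ is a sum of independent variables in $[0,d]$. If $\rho\le n^{2/5}$, the Chernoff bound gives the lemma.

Suppose that $\rho>n^{2/5}$, and fix a small constant $\epsilon>0$. By the Chernoff bound, $|R_0-\rho|\le\epsilon\rho$ except with probability $2e^{-c\rho}$. Fix bids for which this holds. Put $y=A(\theta_0,1-(1-2\epsilon)\rho/n)$, and consider the deviation that raises every bid below $y$ to $y$.

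For every $\theta$ we have $\alpha(\theta)\ge\alpha(\theta_0)-C/n$. This is clear if $R(\theta)=R_0$. Otherwise some bid clears at $\theta_0$ but not at $\theta$, which gives $\alpha(\theta_0)<\alpha^+(\theta)$. Consequently $y-\alpha\le C(\epsilon\rho+1)/n$, while $R\ge(1-\epsilon)\rho$. For $\epsilon$ small enough, every prosumer in case (b) therefore saves at least $c\rho/n$.

If $\alpha^+<y$, then every owner of an uncleared bid is in case (b). There are at least $R/d$ of them, and the loss in case (a) is at most $C\rho/n$. So the savings add up to at least $c\rho^2/n$. If $\alpha^+\ge y$, the only possible loss is at most $d(y-\alpha)^+\le C/n$.

Finally, $\alpha^+<y$ whenever $\theta\le\theta_0+c\rho/n$, because $R\ge(1-\epsilon)\rho$. The expected sum of the savings is thus at least
\[
c\rho^3/n^2-C/n-Cne^{-c\rho}.
\]
This is positive for large $n$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:up}
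Let $I=[0,\theta_1]$ or, when $d=1$, let $I$ be any subinterval of $[0,\theta_1]$. Then
\[
\E\sum_j j\,\ind\{b_j\in I,\ \theta_0\le t_j\le\theta_1-1/n\}
\le Cn\big(\Prob(\beta\in I)+\Prob(\theta\in I)\big)+C.
\]
\end{lemma}
\begin{proof}
Consider the deviation that raises every bid in $I$ by $1/n$. The loss in case (a) is at most $d/n$, and when $d=1$ it occurs only if $\beta\in I$.

In case (b) we can take $y=\alpha^++1/n$. There is then a constant $R_*$ such that the saving is at least $cR/n$ whenever $R\ge R_*$. If $R<R_*$, the losses in case (b) add up to at most $C/n$. They occur only if some bid in $I$ lies in $[\alpha-1/n,\theta]$, and then $\theta$ is within $C/n$ of $I$. So the expected losses are at most
\[
(C/n)\big(\Prob(\beta\in I)+\Prob(\theta\in I)+1/n\big).
\]

Now suppose that $b_j\in I$ and $t_j<\theta<t_j+c/n$, with $c$ small. By \eqref{eq:thr} we have $R=j$, and also $b_j+1/n>\alpha^+$. After the owner of $b_j$ deviates, this bid and all her previously cleared bids exceed $\alpha^+$. She is therefore in case (b), and saves at least $cj/n$ if $j\ge R_*$. These intervals of $\theta$ are disjoint. Each has probability at least $c/n$ when $\theta_0\le t_j\le\theta_1-1/n$. Comparing savings with losses proves the lemma, since the terms with $j<R_*$ contribute at most $C$.
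\end{proof}

\begin{theorem}\label{thm:order}
Fix $d\ge1$. For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item If $H=1$, then in every Nash equilibrium the expected total cost is at least $n(\E\theta+c)$.
\item If $H\ge2$, then in every Nash equilibrium each prosumer's expected cost per lot is at most $\E\theta$, and $\E R\ge c\sqrt n$.
\item If $H\ge2$, then in every MPNE we have $\E R^2\le\E R(\theta_1)^2\le Cn$ and $\E(\theta-\alpha)+\E(\beta-\alpha)\le C/\sqrt n$. In particular, $\E|\lambda-\theta|\le C/\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of statement 1.} Consider the deviation that bids $p_{\max}$ for every lot. Each owner of an uncleared bid saves at least $\Upsilon-d\,p_{\max}>0$, and there are at least $R/d$ of them. By Lemma~\ref{lem:clear}, at most one other prosumer is hurt, and by at most $d\,p_{\max}$. Hence $\E R\le C$. Now apply Lemma~\ref{lem:markup} to \eqref{eq:total}.

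\textbf{Proof of statement 2.} A prosumer can abstain in the first round and bid $\theta$ in the second. This proves the bound on her cost. Together with \eqref{eq:total}, it gives
\begin{equation}\label{eq:ir}
k\,\E[(1-R/n)(\beta-\alpha)]\le C\,\E R/n.
\end{equation}
By Lemma~\ref{lem:markup}, either $\E R>cn$ or $\E R\,(1+\E R)\ge cn$.

\textbf{Proof of statement 3.} Take $I=[0,\theta_1]$ in Lemma~\ref{lem:up}. Since $b_j\le t_j$, the sum there is at least $\frac12\big(R(\theta_1-1/n)^2-R(\theta_0)^2\big)$. By \eqref{eq:thr}, $R(\theta_1)\le R(\theta_1-1/n)+C$. Lemma~\ref{lem:bottom} now yields $\E R(\theta_1)^2\le Cn$. The other bounds follow from \eqref{eq:slope}, \eqref{eq:ir} and $\beta-\alpha\le p_{\max}$.
\end{proof}

\subsection{Single lots: the exact law}

Let $d=1$, and take any sequence of MPNE with $n\to\infty$ and horizons $H_n\ge2$. Let $G_i$ be the law of the first bid of $i$, and put $\Lambda=\sum_iG_i$. Let $Z(y)$ count the first-round bids that are at most $y$, and put $m_n(y)=\E Z(y)/\sqrt n$.

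The argument has two parts. Small changes of a bid determine the expected distance to the next lower bid, and hence the density of the bids. Large changes show that the empty intervals are as long as independent bids of that density allow. This forces their lengths to be exponential.

\begin{lemma}\label{lem:limit}
Every subsequence has a further subsequence along which $m_n$ converges, locally uniformly on $(\theta_0,\theta_1)$, to a continuous function $m$ with $m(\theta_0+)=0$. Along it, $R/\sqrt n-m(\theta)\to0$ in probability.
\end{lemma}
\begin{proof}
For every $\theta$ and every $y<\alpha(\theta)$ we have $Z(y)\le R(\theta)\le Z(\theta)$. By Theorem~\ref{thm:order}, $Z(y)/\sqrt n$ is thus bounded in probability for each $y<\theta_1$. Since $\operatorname{Var}Z(y)\le\E Z(y)$, the numbers $m_n(y)$ are bounded and $Z(y)/\sqrt n-m_n(y)\to0$ in probability. Helly's theorem gives a pointwise limit $m$ along a subsequence.

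Let $\theta_0<x<y<\theta_1$. With probability tending to one, every bid $b_j\le y$ has $b_j\le t_j\le\theta_1-1/n$. Also, $\beta-\theta\to0$ in probability. Lemma~\ref{lem:up} with $I=(x,y]$ therefore gives $m(y)^2-m(x)^2\le C(y-x)$. With $I=[0,y]$ and Lemma~\ref{lem:bottom}, it gives $m(y)^2\le C(y-\theta_0)$. So $m$ is continuous and $m(\theta_0+)=0$. Monotonicity makes the convergence locally uniform. The last claim follows from the first line of the proof, because $\theta-\alpha\to0$ in probability.
\end{proof}

We now work along such a subsequence and put
\[
g(y)=f(y)s(y)m(y)/k.
\]
Let $L(y)$ be the highest bid that is at most $y$, or $0$ if there is none. Define $L_i(y)$ in the same way, leaving out the bid of $i$. The expected gaps below $y$, measured in probability, are
\[
\Gamma(y)=\E[F(y)-F(L(y))],\qquad \Gamma_i(y)=\E[F(y)-F(L_i(y))].
\]

\begin{lemma}\label{lem:gap}
Let $K\subset(\theta_0,\theta_1)$ be a compact interval. For every $i$, for $G_i$-almost every $b\in K$, and for every $y\in K$ with $y>b$,
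\begin{gather}
\sqrt n\,\Gamma_i(b)=g(b)+o(1),\qquad \sqrt n\,\Gamma_i(b-)=g(b)+o(1),\label{eq:local}\\
\int_b^y\sqrt n\,\Gamma_i(z)\,dz\ge\int_b^yg(z)\,dz-o(1).\label{eq:global}
\end{gather}
The errors are uniform in $i$, $b$ and $y$.
\end{lemma}
\begin{proof}
\textbf{The gain from a bid.} Let $J(y)$ count the other bids that are at most $y$. Suppose for now that $i$ wins all ties. Her bid $y$ then clears exactly when $\theta\le T(y):=\tau_{J(y)}(y)$. The function $T$ is increasing and right-continuous. Let $z^*=\min\{z:\theta\le T(z)\}$ be her critical bid.

By Lemma~\ref{lem:clear} and the Markov property, the following quantities do not depend on her bid:
\begin{itemize}
\item her expected remaining cost $W$ if she does not clear;
\item the number $r$ of uncleared bids, and the last cleared ask $\alpha^*=a_{n-r}$, if she clears;
\item the lowest other cleared bid $\beta^*$ if she clears, with $\beta^*=\infty$ if there is none.
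\end{itemize}
We have $\alpha^*\le z^*\le\beta^*$. A bid $y\ge z^*$ pays $(1-k)\alpha^*+k\min(y,\beta^*)$. Her expected gain over abstaining is therefore
\begin{equation}\label{eq:U}
U(y)=\E[\pi\,\ind\{z^*\le y\}]-k\int_0^yS(z)\,dz,
\end{equation}
where $\pi=W-(1-k)\alpha^*-kz^*$ and $S(z)=\Prob(z^*\le z<\beta^*)$.

Let $a^\circ$ be the first uncleared ask when she does not clear. Every bid below $z^*$ is uncleared, so $z^*\le a^\circ\le W$. Hence $\pi\ge0$. Moreover, if a lost tie leaves her bid $y$ uncleared, then $y<a^\circ\le W$. So her true gain is at most $U(y)$, with equality at $p_{\max}$ and outside a countable set. Since $U$ is right-continuous, $G_i$-almost every $b$ maximizes $U$. Fix such a $b\in K$.

\textbf{Estimates for $\pi$ and $S$.} We use Lemma~\ref{lem:limit}, the Chernoff bound at the points of a grid, and the monotonicity of $J$. They give an event $\Omega$, determined by the other bids and of probability at least $1-n^{-10}$, on which $J/\sqrt n=m+o(1)$ uniformly on a neighborhood of $K$.

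If she does not clear, the number of uncleared bids is $r$ or $r+1$. Thus $a^\circ\le\alpha^*+C/n$, and $J(z^*-)\le r\le J(z^*)$. Lemma~\ref{lem:cont} gives $\pi=\theta-a_{n-r}+O((1+r^{5/6})/n)$. So on $\Omega$, whenever $z^*\in K$,
\begin{equation}\label{eq:pi}
\theta-z^*=O(n^{-1/2}),\qquad \sqrt n\,\pi=s(z^*)m(z^*)+o(1).
\end{equation}

The event $z^*\le z<\beta^*$ says that her bid $z$ clears and the next lower bid does not. With $J=J(z)$,
\[
S(z)=\E\big[F(\tau_J(z))-F(\tau_{J-1}(L_i(z)))\big],
\]
where the second term is zero if $J=0$. Let $z\in K$, and compare the integrand on $\Omega$ with $F(z)-F(L_i(z))$. If $z-L_i(z)\le n^{-1/4}$, both equal $(f(z)+o(1))(z-L_i(z))+O(1/n)$, because $\tau_J'=1+o(1)$ near $K$. Otherwise the latter is at least $cn^{-1/4}$, and the two differ by $O(n^{-1/2})$. Hence
\begin{equation}\label{eq:S}
S(z)=(1+o(1))\Gamma_i(z)+O(1/n).
\end{equation}
By enlarging $K$, we may use \eqref{eq:pi} and \eqref{eq:S} on a neighborhood of $K$.

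\textbf{A small raise.} Fix other bids in $\Omega$. For $y>b$ close enough to $b$ we have $J(y)=J(b)$. The event $b<z^*\le y$ then has probability $(f(b)+o(1))(y-b)$. Divide the inequality $U(y)-U(b)\le0$ by $y-b$ and let $y\downarrow b$. Since $\pi\ge0$ and $S$ is right-continuous, Fatou's lemma and \eqref{eq:pi} give $\sqrt n\,S(b)\ge g(b)-o(1)$. By \eqref{eq:S}, $\sqrt n\,\Gamma_i(b)\ge g(b)-o(1)$.

\textbf{A small cut.} Fix $\eta>0$ and put $x=b-\eta/\sqrt n$. On $\Omega$, the continuity of $m$ gives
\[
T(b)-T(x)\le(1+o(1))(b-x)+C\,\frac{J(b)-J(x)}{n}=\frac{\eta+o(1)}{\sqrt n}.
\]
So $U(x)\le U(b)$ implies $\int_x^bS\le(\eta g(b)+o(1))/n$. For $z\in[x,b)$ we have $\Gamma_i(b-)\le\Gamma_i(z)+C\eta/\sqrt n$. With \eqref{eq:S}, this gives $\sqrt n\,\Gamma_i(b-)\le g(b)+C\eta+o(1)$. Since $\eta$ is arbitrary and $\Gamma_i(b)\le\Gamma_i(b-)$, we obtain \eqref{eq:local}.

\textbf{A large raise.} By \eqref{eq:pi}, $\sqrt n\,\E[\pi\ind\{b<z^*\le y\}]=k\int_b^yg+o(1)$. Now \eqref{eq:global} follows from $U(y)\le U(b)$, \eqref{eq:U} and \eqref{eq:S}.
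\end{proof}

We can now prove the main result. Define
\[
M(y)=\Big(2k\int_{\theta_0}^{y}\frac{dt}{s(t)}\Big)^{1/2},
\]
and let $V_n(y,v)$ be the probability that no first-round bid lies in $(y-v/\sqrt n,\,y]$.

\begin{theorem}\label{thm:main}
Let $d=1$. Along every sequence of MPNE with $n\to\infty$ and horizons $H_n\ge2$, the following hold.
\begin{enumerate}
\item For each $y\in(\theta_0,\theta_1)$, the expected number of first-round bids that are at most $y$ is $(M(y)+o(1))\sqrt n$.
\item For each $v>0$, we have $V_n(\cdot,v)\to\exp(-vM')$ in $L^1(\theta_0,\theta_1)$.
\item If $\Xi$ is a standard exponential variable independent of $\theta$, then in distribution
\[
\Big(\theta,\ \frac{R}{\sqrt n},\ \sqrt n\,(\lambda-\theta)\Big)\longrightarrow
\Big(\theta,\ M(\theta),\ s(\theta)M(\theta)(\Xi-1)\Big).
\]
\item The expected cost per lot, averaged over the prosumers, is $\E\theta-o(n^{-1/2})$.
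\end{enumerate}
\end{theorem}
\begin{proof}
The limits do not depend on the subsequence, so we may work along one given by Lemma~\ref{lem:limit}. Let $K\subset(\theta_0,\theta_1)$ be an arbitrary compact interval. An estimate proved for every such $K$ also holds on a neighborhood of $K$. Call $b$ \emph{optimal for $i$} if it maximizes her function \eqref{eq:U}. Lemma~\ref{lem:gap} was proved for all such bids, and $\Lambda$-almost every point is optimal for somebody.

\textbf{Proof of statement 1.} Put $b_0=0$. The gaps $F(b_j)-F(b_{j-1})$ of the bids in $(x,y]$ add up to $F(L(y))-F(L(x))$. The bids are independent. So, given that $i$ bids $b$, her expected gap lies between $\Gamma_i(b)$ and $\Gamma_i(b-)$. By \eqref{eq:local}, for $x<y$ in $K$,
\begin{equation}\label{eq:sum}
F(y)-F(x)-\Gamma(y)+\Gamma(x)=\frac1{\sqrt n}\int_{(x,y]}(g+o(1))\,d\Lambda.
\end{equation}

Next we bound $\Gamma$. Since $\beta-\theta\to0$ in probability, every fixed open subinterval of $(\theta_0,\theta_1)$ eventually has positive $\Lambda$-measure. Hence $y'=\inf\{z>y:\Lambda((y,z])>0\}$ satisfies $y'-y=o(1)$, uniformly for $y\in K$. There are bids $b>y$, optimal for some $i$, such that both $b-y'$ and $\Lambda((y,b))$ are arbitrarily small. (If $y'>y$ is an atom, take $b=y'$.) For these bids, $\Gamma(y)\le\Gamma_i(b-)+\Lambda((y,b))$. Thus \eqref{eq:local} gives
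\begin{equation}\label{eq:upper}
\sqrt n\,\Gamma(y)\le g(y)+o(1)\quad\text{uniformly on }K.
\end{equation}

Letting $n\to\infty$ in \eqref{eq:sum} now gives $F(y)-F(x)=\int_x^yg\,dm$. Since $m$ is continuous and monotone, this says that $d(m^2)=2k\,dy/s(y)$. As $m(\theta_0+)=0$, we conclude that $m=M$. In particular $g>0$ on $K$, and
\begin{equation}\label{eq:Mprime}
M'=\frac{k}{sM}=\frac fg.
\end{equation}

\textbf{Proof of statement 2.} By \eqref{eq:sum} and \eqref{eq:upper}, $\Lambda((x,y])\ge c\sqrt n\,(y-x)-C$ for $x<y$ near $K$. Independence gives
\begin{equation}\label{eq:void}
\Prob(\text{no bid in }(x,y])=\prod_i\big(1-G_i((x,y])\big)\le e^{-\Lambda((x,y])}\le Ce^{-c\sqrt n(y-x)}.
\end{equation}
Put $\ell=(\log n)^2/\sqrt n$. With probability at least $1-n^{-10}$, every interval of length $\ell$ near $K$ contains a bid. On that event, $L_i$ and $L$ differ on a subset of $K$ of length at most $\ell$, and there by at most $\ell$. Hence $\int_K(\Gamma_i-\Gamma)=o(n^{-1/2})$, uniformly in $i$.

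Apply \eqref{eq:global} with $y$ the right end of $K$, and with optimal bids $b\in K$ that tend to its left end. We obtain $\int_K\sqrt n\,\Gamma\ge\int_Kg-o(1)$. Together with the pointwise bound \eqref{eq:upper}, this forces
\begin{equation}\label{eq:L1}
\sqrt n\,\Gamma\to g\quad\text{in }L^1(K).
\end{equation}
Now take $x=y-v/\sqrt n$ in \eqref{eq:sum}. By \eqref{eq:L1} and \eqref{eq:Mprime}, for each $v>0$,
\begin{equation}\label{eq:micro}
\Lambda((y-v/\sqrt n,\,y])\to vM'(y)\quad\text{in }L^1(K).
\end{equation}

On $K\times(0,\infty)$, consider the functions
\[
h_n(y,v)=f(y-v/\sqrt n)\,V_n(y,v),\qquad h(y,v)=f(y)\,e^{-vM'(y)},
\]
where $f=0$ below $\theta_0$. Their integrals over $v$ are $\sqrt n\,\Gamma(y)$ and $g(y)$. So $\iint h_n\to\iint h$ by \eqref{eq:L1}. Also, $h_n\le Ce^{-cv}$. This follows from \eqref{eq:void} for $v\le c\sqrt n$, and it extends to all $v$ because $V_n$ decreases in $v$ and $h_n$ vanishes for $v>C\sqrt n$.

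By \eqref{eq:void} and \eqref{eq:micro}, $(h_n-h)^+\to0$ locally in measure, and so in $L^1$ by domination. As the integrals converge, $h_n\to h$ in $L^1$. Since $V_n$ is monotone in $v$ and the limit is continuous, $V_n(\cdot,v)\to e^{-vM'}$ in $L^1(K)$ for every $v>0$. The functions are bounded and $K$ is arbitrary, so statement 2 follows.

\textbf{Proof of statement 3.} Lemma~\ref{lem:limit} gives $R/\sqrt n-M(\theta)\to0$ in probability. Hence also
\begin{equation}\label{eq:alpha}
\sqrt n\,(\theta-\alpha)-s(\theta)M(\theta)\to0\quad\text{in probability}.
\end{equation}
With probability tending to one, $0<R<n$. Then $\beta\ge\alpha$ is a bid, and no bid lies in $[\alpha^+,\beta)$. So, for $v>0$,
\[
\{\text{no bid in }[\alpha,\alpha+\tfrac v{\sqrt n}]\}\subset
\{\beta-\alpha>\tfrac v{\sqrt n}\}\subset
\{\text{no bid in }[\alpha^+,\alpha+\tfrac v{\sqrt n}]\}.
\]
Fix $\epsilon\in(0,v/4)$, and let $K$ be so short that $sM$ is within $\epsilon$ of a constant $w$ on $K$. Suppose that $\theta\in K$. By \eqref{eq:alpha}, outside an event of vanishing probability, both intervals above contain $I_-$ and are contained in $I_+$, where
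\[
I_\pm=\theta+n^{-1/2}\,(-w\mp2\epsilon,\ -w+v\pm2\epsilon].
\]
The bids are independent of $\theta$. So, given $\theta$, the interval $I_\pm$ contains no bid with probability $V_n(\theta+(v-w\pm2\epsilon)/\sqrt n,\ v\pm4\epsilon)$. By statement 2, this tends to $e^{-(v\pm4\epsilon)M'(\theta)}$ in $L^1(K)$.

Divide an arbitrary $K$ into such short intervals and let $\epsilon\to0$. We obtain
\[
\Prob\big(\theta\in K,\ \sqrt n\,(\beta-\alpha)>v\big)\to\int_Ke^{-vM'(y)}f(y)\,dy.
\]
Thus $(\theta,\sqrt n(\beta-\alpha))$ converges in distribution to $(\theta,\Xi/M'(\theta))$. Finally, $\lambda-\theta=k(\beta-\alpha)-(\theta-\alpha)$, and $k/M'=sM$ by \eqref{eq:Mprime}.

\textbf{Proof of statement 4.} The upper bound $\E\theta$ is in Theorem~\ref{thm:order}. The average cost per lot is at least $\theta+X_n/\sqrt n$, where
\[
X_n=\sqrt n\,\big[(1-R/n)(\lambda-\theta)+(R/n)(\alpha-\theta)\big].
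\]
By statement 3, $X_n$ converges in distribution to a variable of mean zero. Also $X_n\ge-CR/\sqrt n$, and this lower bound is bounded in $L^2$. Fatou's lemma therefore gives $\liminf\E X_n\ge0$.
\end{proof}

\begin{corollary}\label{cor:pure}
Let $d=1$. For all sufficiently large $n$ and all $H\ge2$, no MPNE has deterministic first-round bids.
\end{corollary}
\begin{proof}
Deterministic bids make $V_n(\cdot,1)$ take only the values $0$ and $1$. Such functions cannot converge in $L^1$ to $e^{-M'}$, which takes its values in $(0,1)$.
\end{proof}

\section{Consequences for Bidding}

This section concerns single-lot requirements and $H\ge2$.

\paragraph{The equilibrium policy:} In the symmetric MPNE of Theorem~\ref{thm:exist}, a prosumer's first bid is at most $y\in(\theta_0,\theta_1)$ with probability $(M(y)+o(1))/\sqrt n$. If the bid fails, she bids the revealed competitive price in the next round. The heuristic of \cite{MCS} draws its bids uniformly from a range around an estimate. Corollary~\ref{cor:pure} gives a strategic reason for randomizing. The limiting distribution, however, is not uniform. When the slope $s$ is constant, its density on $(\theta_0,\theta_1)$ is proportional to $(y-\theta_0)^{-1/2}$, whatever the shape of the prior.

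\paragraph{An outside buyer of unknown size:} In PowerTAC, a large outside buyer places a market order in the first round. Suppose that the supply curve $P$ is known, with $P'>0$, and that this order shifts it by an unknown amount of $X=nz$ lots, where $X\ge X_0$. Then $A(\theta,x)=P(z+x)$ and $\theta=P(z+1)$, so that $d\theta/s(\theta)=dz$. Under average pricing, Theorem~\ref{thm:main} becomes
\[
\frac{R}{\sqrt{X-X_0}}\to1\quad\text{in probability}.
\]
The supply curve, the density of the prior, the number of prosumers and the horizon all drop out of the formula.

\paragraph{The role of the clearing rule:} Suppose instead that the price is the last cleared ask, so that $k=0$. Bidding $p_{\max}$ first and $\theta$ afterwards is then a pure MPNE, with $R=0$ and $\lambda=\theta$. Indeed, a deviator pays at least $\theta$ whether or not she clears. So, once the supply curve is unknown, the choice among uniform clearing rules changes the form of the equilibrium.

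\section{Conclusion}

We analyzed a PDA in which net buyers with known, bounded requirements bid before seeing a one-parameter supply curve. When the price gives weight to the last cleared bid, a large number of buyers does not make a single auction competitive, but a second round does. In every MPNE, an expected number of order $\sqrt n$ bids then fail in the first round. For single-lot requirements we found the limiting distribution of these bids and of the price, and showed that all MPNE share it.

For several lots per buyer we proved only the order of the deferred volume, and existence only for two rounds. The exact law in that case remains open. So do the extensions to sell bids, to private forecasts, and to policies that are not Markov.

\end{document}
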